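# Adversarial Costs in Constraint-Aware Combinatorial Bandits: Optimal Competitive Ratios under an Anytime Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dai et al. gave sufficient conditions for learning combinatorial bandits under a long-term constraint on i.i.d. costs, and left adversarial environments open. The known worst-case ratios for such environments vanish as the budget shrinks or the horizon grows. We show that adversarial costs alone lose only a constant factor. Our model has one budget, enforced at every horizon, a free idle action, and stochastic outcomes with a monotone Lipschitz reward. Every efficient semi-bandit learner with ratio $\alpha$ for i.i.d. costs can be converted into an efficient learner that keeps this ratio and attains $3\alpha/4$ for arbitrary costs. The new learner competes with the best distribution over actions that meets the budget on average. It has $\tilde O(\sqrt T)$ regret and never overspends. The factor $3/4$ is optimal. For monotone submodular rewards we determine the best polynomial-time ratios, assuming NP $\ne$ RP. The ratio is $0.5105\ldots$ over matroids. It is $1-1/e$, the same as for i.i.d. costs, when the budget is the only constraint. For a cardinality constraint with prefix feedback, which includes cascades, one algorithm attains the optimal polynomial-time ratio in all four combinations of stochastic and adversarial rewards and costs.**

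## I. Introduction

In a constraint-aware combinatorial multi-armed bandit (CMAB), a learner repeatedly selects a feasible set of arms. It collects a possibly nonlinear reward and must keep its average cost below a threshold $b$. Dai, Li, Liu, Yu and Lui [1] developed this model for crowdsensing, routing and the selection of large language models (LLMs). They showed that a "nice" pair of a relaxation and a rounding procedure suffices for efficient learning. Their analysis needs i.i.d. rewards and costs, and they list adversarial ones as future work.

The assumption on costs is restrictive. The quality of a router or an LLM may be stable while its price follows congestion, competing buyers or a provider's decisions. With arbitrary costs, no learner can match the best policy that meets the budget in hindsight [2]. The general guarantees are a fraction $\rho$ of the optimum, where $\rho$ is the budget divided by the largest possible cost of a round [5], or a fraction $\Omega(1/\log T)$ [3], [4]. We determine how much is lost when only the costs are adversarial.

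First, we give a general reduction. We use a *price oracle*, which approximately maximizes reward minus a linear price. Every nice pair of [1] supplies one, and so does every efficient semi-bandit learner for i.i.d. costs (Lemma 4). From an oracle with ratio $\alpha$, Algorithm 1 obtains ratio $\alpha$ for i.i.d. costs and $3\alpha/4$ for arbitrary costs, without knowing which case it faces (Theorem 1). The ratio does not depend on the budget, the horizon or the number of arms. The main difficulty is to keep $\sqrt T$ regret when only the costs of played arms are observed and the actions are accessible only through an approximate oracle.

Second, we determine how this loss interacts with computational hardness. Suppose the oracle earns a fraction $\varphi(\beta)$ of a comparator's reward for $\beta$ times its cost. Our ratio is

$$\gamma(\varphi)=\varphi_\infty-\theta(\varphi),\qquad \varphi_\infty=\sup_{\beta>0}\varphi(\beta),\qquad \theta(\varphi)=\sup_{\beta>0}\beta\big(\varphi_\infty-\varphi(\beta)\big).\tag{1}$$

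For monotone submodular rewards over a matroid, this gives

$$\gamma^*=1-\frac1e-\max_{0\le\beta\le1}\beta\big(e^{-\beta}-e^{-1}\big)=0.5105\ldots,$$

which exceeds $\frac34(1-1/e)\approx0.474$. Without the matroid, it gives $1-1/e$. Both constants are optimal unless NP $=$ RP (Theorem 2).

Third, for submodular rewards under a cardinality constraint with prefix feedback, we allow adversarial rewards too. Theorem 3 gives one algorithm with the following ratios, each optimal in polynomial time unless NP $=$ RP.

| | i.i.d. costs | adversarial costs |
|---|---|---|
| i.i.d. rewards | $1-1/e$ | $\gamma^*$ |
| adversarial rewards | $1-1/e$ | $1-e^{-\rho}$ |

All results concern one budget and assume that the learner may idle. The optimality claims for adversarial costs concern learners whose violation vanishes at every horizon, as that of the algorithm in [1] does. Section V-D discusses a budget checked only at a known final round.

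## II. Related Work

**TABLE I: Guarantees under a long-term constraint.**

| Work | Actions | Rewards | Costs | Ratio |
|---|---|---|---|---|
| [1] | nice pair with ratio $\alpha$ | i.i.d. | i.i.d. | $\alpha$ |
| [3], [4] | finite list | adversarial | adversarial | $\Omega(1/\log T)$ |
| [5] | given regret minimizer | adversarial | adversarial | $\rho$ |
| Theorem 1 | $\alpha$-price oracle | i.i.d. | adversarial | $3\alpha/4$ |
| Corollary 2 | matroid | i.i.d., submodular | adversarial | $\gamma^*$ |

The results of [3]–[5] allow adversarial rewards and use stronger benchmarks, so our bounds do not conflict with their lower bounds. Fikioris and Tardos [6] and Stradi et al. [7] give guarantees that degrade with the non-stationarity of the environment. We place no limit on the variation of costs.

The closest ideas come from approachability. Mannor, Tsitsiklis and Yu [2] showed that, for finitely many actions and full information, the convex envelope of the constrained optimum is attainable. Bernstein and Shimkin [8] attain it using best responses. Eq. (1) is a supporting line of such an envelope. Related benchmarks pace the budget within each round or window [9], [10]. For an explicit action list, a bound of $3/4$ can be derived from this line of work using $\min\{1,1/a\}\ge1-a/4$, although we have not seen it stated. We add the efficient reduction for approximate oracles, the $\sqrt T$ rate under partial feedback, and the matching thresholds.

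Our techniques draw on several sources:

- Price oracles are the maximization analogue of Lagrangian-multiplier-preserving algorithms [11], and our multiplier is a virtual queue [12].
- The inner loop adapts the projection methods for approximation oracles of [13], [14].
- The cost estimator is biased downwards, as in implicit exploration [15].
- The submodular oracle uses distorted objectives [16], [17].
- Theorem 3 uses one learner per list position [18], [19].

Recent work treats adversarial submodular bandits without long-term constraints [20], [21], and stochastic bi-criteria bandits [22].

## III. Model and Preliminaries

There are $L$ arms and a family $\mathcal F\subseteq2^{[L]}$ of actions, each of size at most $K\le L$. The idle action $\emptyset$ belongs to $\mathcal F$. We write $c(S)=\sum_{i\in S}c_i$.

### A. Reward and Cost Functions

Outcome vectors in $\{0,1\}^L$ are i.i.d. over rounds with unknown mean $w$. The expected reward of $S$ is $f(S,w)$, where $f$ is known and efficiently computable. For all $S\in\mathcal F$ and $w,w'\in[0,1]^L$, we assume that $f(S,w)\in[0,1]$, that $f(\emptyset,w)=0$, that $f$ is non-decreasing in $w$, and that

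$$|f(S,w)-f(S,w')|\le B\sum_{i\in S}|w_i-w'_i|.$$

In round $t$ an adversary chooses $c_t\in[0,1]^L$. It may use the past, but not the learner's current random draw. Playing $S_t$ costs $c_t(S_t)$.

### B. Feedback Models

The learner observes $c_{t,i}$ for $i\in S_t$. It observes the outcome of each selected arm with conditional probability at least $p^*$, independently of that outcome's value. Semi-bandit feedback has $p^*=1$. Cascading feedback with independent arms is also covered.

### C. Long-term Constraints and Benchmark

Fix $b\in(0,K]$. A *policy* is a distribution $\pi$ on $\mathcal F$. It has reward $V_\pi=\mathbb E_{O\sim\pi}f(O,w)$ and marginals $x_\pi=\mathbb E_{O\sim\pi}\mathbb I_O$. Define

$$\mathrm{OPT}_T=\max\Big\{TV_\pi:\ \mathbb E\sum_{t\le T}c_t\cdot x_\pi\le bT\Big\}.$$

The benchmark has to meet the budget only on average over the whole horizon. For i.i.d. costs it is at least the fixed-action benchmark of [1].

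A learner has *ratio $\gamma$* if there are $\xi>0$ and $P$, independent of $T$, such that for every $T$

$$\mathbb E\sum_{t\le T}f(S_t,w)\ge\gamma\,\mathrm{OPT}_T-PT^{1-\xi},\qquad \mathbb E\sum_{t\le T}c_t(S_t)\le bT+PT^{1-\xi}.$$

It is *efficient* on a class of instances if $\xi$ is a constant, $P$ is polynomial, and $T$ rounds take time polynomial in $T$ and the instance. Polynomial bounds may depend on the description length, $L$, $B$, $1/b$ and $1/p^*$. Running times count arithmetic operations.

## IV. Algorithm Design

### A. Price Oracles

**Definition 1 (Price oracle).** *Let $\varphi:(0,\infty)\to[0,1]$ be non-decreasing with $0<\theta(\varphi)\le1$. A price oracle with curve $\varphi$ takes $w\in[0,1]^L$, prices $p\in\mathbb R_+^L$ and $\varepsilon,\delta>0$. It returns $S\in\mathcal F$ such that, with probability at least $1-\delta$,*

$$f(S,w)-p(S)\ge\varphi(\beta)f(O,w)-\beta\,p(O)-\varepsilon\qquad\text{for all }O\in\mathcal F,\ \beta>0.\tag{2}$$

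*Its running time is polynomial in the instance, $\|p\|_\infty$, $1/\varepsilon$ and $\ln(1/\delta)$.*

We call the left side of (2) the *profit*. We may assume it is non-negative, since otherwise the output can be replaced by $\emptyset$.

An *$\alpha$-price oracle* is one whose profit is at least $\alpha f(O,w)-p(O)-\varepsilon$ for every $O$. Because its profit is also non-negative, it has the curve $\alpha\min\{1,\beta\}$. For this curve, $\theta=\alpha/4$ and $\gamma=3\alpha/4$.

**Remark 1.** A guarantee in expectation suffices. Profits are at most 1. So if (2) holds in expectation with error $\varepsilon/2$, where $\varepsilon\le1$, it holds with error $\varepsilon$ with probability at least $\varepsilon/4$. Repeating and keeping the most profitable output gives Definition 1.

### B. Pacing the Budget

Time is divided into epochs of lengths $n=1,2,4,\ldots$, and the learner restarts in each. It idles in the first $\lceil\sqrt n+K/b\rceil$ rounds of an epoch to build a reserve. Then, starting from $\lambda=0$, it updates

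$$a_t=c_t(S_t)/b,\qquad \lambda_{t+1}=\big[\lambda_t+(a_t-1)/\sqrt n\big]_+.\tag{3}$$

It also idles whenever $\lambda_t>1$. All remaining rounds are *active*.

### C. Online Learning with Adversarial Costs

Suppose the outcome of arm $i$ has been observed $N_i$ times in the epoch, with mean $\hat w_i$. Put

$$r_{t,i}=\sqrt{\ln(2Ln^2)/(2N_i)},\qquad \bar w_{t,i}=\min\{1,\hat w_i+r_{t,i}\},$$

with $\bar w_{t,i}=1$ if $N_i=0$. In an active round, define a loss and a feature vector by

$$h_t(S,c)=b\big(1-f(S,\bar w_t)\big)+\lambda_tc(S),\qquad \psi_t(c)=(1,\lambda_t,c,\lambda_tc)\in\mathbb R_+^{2L+2}.$$

Minimizing $h_t(\cdot,c)$ is the same as maximizing profit at prices $\lambda_tc/b$.

The algorithm learns a linear upper bound $\langle y,\psi_t(c)\rangle$ on the loss that the oracle can achieve. Here $y=(y_0,y_1,z,z')$ with $z,z'\in\mathbb R_+^L$. Before playing, it tests this bound on simulated costs. If the oracle fails a test, the bound is raised. If all tests pass, the oracle's answers form a distribution that meets the bound for every cost vector.

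The parameters are

$$\varepsilon=1/n,\qquad \nu=\varepsilon/K,\qquad N=(2KLn)^2,\qquad \eta=\sqrt{K\ln(2L)/(Ln)}.$$

Products, exponentials and minima of vectors are taken coordinatewise.

---

**Algorithm 1** (one epoch)

Initialize all coordinates of $y$ to $1/L$, and pace the budget by (3). In each active round $t$:

1. Set $m=z+\lambda_tz'$ and $c^1=0$.
2. For $j=1,\ldots,N$:
   - Call the oracle with means $\bar w_t$, prices $\lambda_tc^j/b$ and error $\varepsilon/K$. Let $S^j$ be its answer.
   - If $h_t(S^j,c^j)>\langle y,\psi_t(c^j)\rangle+2\varepsilon$, *raise* $y\leftarrow\min\{y\,e^{\nu\psi_t(c^j)},K\}$ and return to Step 1.
   - Let $c^{j+1}$ be the projection of $c^j+(\lambda_t\mathbb I_{S^j}-m)/(2K\sqrt N)$ onto $[0,1]^L$.
3. Play $S_t$ uniformly from $S^1,\ldots,S^N$. Let $x=\frac1N\sum_j\mathbb I_{S^j}$.
4. Set
$$\hat c_i=\frac{\lambda_t\,c_{t,i}\,\mathbb I\{i\in S_t\}}{\max\{\lambda_tx_i,\ m_i\}},\qquad y\leftarrow y\,e^{-\eta\psi_t(\hat c)},$$
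and update the outcome statistics.

---

The algorithm runs in polynomial time. Since profits are non-negative, $h_t(S^j,c^j)\le b$, so a raise occurs only when $y_0<b-2\varepsilon$. In that case $y_0e^\nu\le(b-2\varepsilon)(1+2\varepsilon/K)\le K$, and the raise multiplies $y_0$ by exactly $e^\nu$. Step 4 multiplies $y_0$ by $e^{-\eta}$. An epoch therefore has at most $(\ln(KL)+\eta n)/\nu$ raises. We choose the oracle's failure probability so that all calls in the epoch succeed with probability at least $1-1/n$.

## V. Theoretical Analysis

**Theorem 1.** *In the model of Section III, run Algorithm 1 with a price oracle of curve $\varphi$. For every $T$, it satisfies $\sum_{t\le T}c_t(S_t)\le bT$ surely. For arbitrary costs,*

$$\mathbb E\sum_{t\le T}f(S_t,w)\ \ge\ \gamma(\varphi)\,\mathrm{OPT}_T-O\Big(\Big(\frac B{p^*}+\frac1b\Big)\sqrt{KLT\ln(2LT)}\Big).$$

*For i.i.d. costs, the same bound holds with $\varphi(1)$ in place of $\gamma(\varphi)$.*

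In Sections V-A and V-B, sums over $t$ range over an arbitrary fixed prefix of an epoch of length $n$. We write $\sum_{\rm act}$ for the sum over its active rounds.

### A. Violation Analysis

**Lemma 1.** *Under rule (3), spending in the prefix is at most $b$ times its length. Moreover, let $g_t\le1$ be any targets, and let $v_t$ be any rewards that vanish outside active rounds. Then*

$$\sum_t(g_t-v_t)\le\sum_{\rm act}\big(g_t-v_t+\lambda_t(a_t-1)\big)+4K\sqrt n/b.$$

*Proof.* Let $I$ consist of the rounds after the reserve. The multiplier increases only when it is at most 1, so it never exceeds $1+K/(b\sqrt n)$. By (3),

$$\sum_I(a_t-1)\le\sqrt n+K/b.$$

The reserve covers this amount, which proves the first claim and gives $\sum_Ia_t\le n$.

Since $0\le a_t\le K/b$, we have $\sum_I(a_t-1)^2\le2Kn/b$. Squaring (3) and telescoping gives

$$\sum_I\lambda_t(a_t-1)\ge-\frac1{2\sqrt n}\sum_I(a_t-1)^2\ge-K\sqrt n/b.$$

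In an inactive round of $I$, we have $g_t-v_t+\lambda_t(a_t-1)=g_t-\lambda_t\le0$. Finally, the reserve has at most $3K\sqrt n/b$ rounds, each contributing at most 1. □

### B. Regret Analysis

A *failure* is an oracle call that violates (2), or an estimate with $|\hat w_i-w_i|>r_{t,i}$. By Hoeffding's inequality, an epoch contains a failure with probability at most $2/n$.

Call $u\in[0,K]^{2L+2}$ a *certificate* if $\|u\|_1\le3K$ and every oracle call before the first failure satisfies

$$h_t(S^j,c^j)\le\langle u,\psi_t(c^j)\rangle+\varepsilon.$$

**Lemma 2.** *For every policy $\pi$, both of the following are certificates, where $\theta=\theta(\varphi)$:*

$$u^{\rm iid}=\big(b(1-\varphi(1)V_\pi),\,0,\,0,\,x_\pi\big),\qquad u^{\rm adv}=\big(b(1-\varphi_\infty V_\pi),\,b,\,\theta V_\pi x_\pi,\,0\big).$$

*Proof.* The size bounds follow from $b\le K$, $\theta\le1$ and $\|x_\pi\|_1\le K$. Average (2) over $O\sim\pi$ and use $\bar w_t\ge w$. For every $\beta>0$,

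$$h_t(S^j,c^j)\le b\big(1-\varphi(\beta)V_\pi\big)+\beta\lambda_t\,c^j\cdot x_\pi+\varepsilon.$$

Taking $\beta=1$ gives $u^{\rm iid}$.

For $u^{\rm adv}$, suppose first that $\lambda_t,V_\pi>0$, and take $\beta=\theta V_\pi/\lambda_t$. By (1),

$$\varphi(\beta)V_\pi\ge\varphi_\infty V_\pi-\theta V_\pi/\beta=\varphi_\infty V_\pi-\lambda_t,$$

which gives the claim. If $\lambda_t=0$, let $\beta\to\infty$. If $V_\pi=0$, use $h_t(S^j,c^j)\le b$. □

The choice of $\beta$ in this proof changes with $\lambda_t$, but the certificate does not. Regret against a fixed vector is therefore enough.

**Lemma 3.** *For every fixed certificate $u$,*

$$\mathbb E\sum_{\rm act}\big(h_t(S_t,c_t)-\langle u,\psi_t(c_t)\rangle\big)=O\big(\sqrt{KLn\ln(2L)}\big).$$

*Proof.* We use the potential

$$D(y)=\sum_k\big(u_k\ln(u_k/y_k)-u_k+y_k\big)\ge0.$$

Initially $D(y)\le3K\ln(KL)+4$.

*Raises do not increase the potential.* Consider a raise before the first failure, with feature vector $\psi\in[0,1]^{2L+2}$. The test and the certificate property give $\langle u-y,\psi\rangle>\varepsilon$ and $\langle y,\psi\rangle\le b$. Since $e^{\nu\psi_k}-1\le\nu\psi_k+\nu^2\psi_k$, the multiplication changes $D$ by at most

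$$-\nu\langle u-y,\psi\rangle+\nu^2\langle y,\psi\rangle\le-\nu\varepsilon+\nu^2b\le0.$$

Truncation at $K$ cannot increase $D$, because every $u_k\le K$.

*The played distribution meets the bound for all costs.* Consider the pass through Step 2 that ends without a raise. It performs projected gradient ascent on the affine functions

$$c\mapsto h_t(S^j,c)-\langle y,\psi_t(c)\rangle.$$

Their gradient coordinates have absolute value at most $2K$. The usual squared-distance argument bounds the regret by $2K\sqrt N$ per coordinate, so the average regret is at most $2KL/\sqrt N=\varepsilon$. The $j$-th function is at most $2\varepsilon$ at $c^j$. Hence

$$\frac1N\sum_jh_t(S^j,c)\le\langle y,\psi_t(c)\rangle+3\varepsilon\qquad\text{for all }c\in[0,1]^L.\tag{4}$$

*The bias of the estimator is harmless.* Let $\mathbb E_t$ denote expectation over the draw in Step 3. Then

$$\tilde c_i:=\mathbb E_t\hat c_i=c_{t,i}\min\{1,\lambda_tx_i/m_i\}\le c_{t,i}.$$

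Apply (4) to the vector with coordinates $c_{t,i}\,\mathbb I\{\lambda_tx_i>m_i\}$. This gives

$$b\big(1-\mathbb E_tf(S_t,\bar w_t)\big)+\sum_ic_{t,i}[\lambda_tx_i-m_i]_+\le y_0+\lambda_ty_1+3\varepsilon.$$

Adding $\sum_ic_{t,i}\min\{\lambda_tx_i,m_i\}=m\cdot\tilde c$ to both sides yields $\mathbb E_th_t(S_t,c_t)\le\langle y,\psi_t(\tilde c)\rangle+3\varepsilon$. Since $u\ge0$ and $\tilde c\le c_t$,

$$\mathbb E_th_t(S_t,c_t)-\langle u,\psi_t(c_t)\rangle\le\mathbb E_t\langle y-u,\psi_t(\hat c)\rangle+3\varepsilon.\tag{5}$$

*The second moment is small.* For every arm,

$$m_i\,\mathbb E_t\hat c_i^{\,2}\le\frac{m_i\lambda_t^2x_i}{\max\{\lambda_tx_i,m_i\}^2}\le\lambda_t\le1.$$

Therefore $\mathbb E_t\langle y,\psi_t(\hat c)^2\rangle\le2K+L\le3L$.

*Summation.* We have $e^{-s}\le1-s+s^2/2$ for $s\ge0$. So Step 4 changes $D$ by at most

$$-\eta\langle y-u,\psi_t(\hat c)\rangle+\frac{\eta^2}2\langle y,\psi_t(\hat c)^2\rangle.$$

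Telescope over the active rounds whose draw precedes the first failure. Whether a round belongs to this set is determined before its draw, so (5) and the second-moment bound apply. These rounds contribute at most

$$\frac{3K\ln(KL)+4}{\eta}+\frac32\eta Ln+3$$

in expectation. Each other round contributes at most $2K$, and such rounds exist with probability at most $2/n$. Substituting $\eta$ finishes the proof. □

*Proof of Theorem 1.* Lemma 1, applied to each epoch, gives the budget claim.

For the reward, let $\pi$ attain $\mathrm{OPT}_T$ and put $v_t=f(S_t,\bar w_t)$. In an active round,

$$-v_t+\lambda_t(a_t-1)=h_t(S_t,c_t)/b-1-\lambda_t.$$

For arbitrary costs, choose the targets

$$g_t=V_\pi\big(\varphi_\infty-\theta\,c_t\cdot x_\pi/b\big).$$

In an active round, $g_t=1+\lambda_t-\langle u^{\rm adv},\psi_t(c_t)\rangle/b$. The summand in Lemma 1 is thus $\big(h_t(S_t,c_t)-\langle u^{\rm adv},\psi_t(c_t)\rangle\big)/b$.

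For i.i.d. costs, choose $g_t=\varphi(1)V_\pi$. The summand is then

$$\big(h_t(S_t,c_t)-\langle u^{\rm iid},\psi_t(c_t)\rangle\big)/b+\lambda_t(c_t\cdot x_\pi/b-1).$$

Its last term has non-positive expectation given the past. In both cases, Lemmas 1–3 give

$$\mathbb E\sum_t(g_t-v_t)=O\big(\sqrt{KLn\ln(2L)}/b\big).$$

It remains to replace $\bar w_t$ by $w$. Put $\ell=\ln(2Ln^2)$. While the confidence intervals hold,

$$v_t-f(S_t,w)\le B\sum_{i\in S_t}\min\{1,2r_{t,i}\}\le2B\sum_{i\in S_t}\sqrt{\ell/(N_i+1)}.$$

Each selected arm increments $N_i$ with probability at least $p^*$, and the final counts sum to at most $Kn$. By the Cauchy–Schwarz inequality, the expected total is at most $4B\sqrt{KLn\ell}/p^*$. Failed confidence intervals add at most 1.

Sum over the epochs, whose lengths grow geometrically and are at most $T$. Feasibility of $\pi$ gives $\mathbb E\sum_{t\le T}g_t\ge(\varphi_\infty-\theta)TV_\pi$ in the first case. In the second, the sum equals $\varphi(1)TV_\pi$. □

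### C. Necessity and Lower Bounds

**Lemma 4.** *Suppose a class has an efficient semi-bandit learner with ratio $\alpha$ for i.i.d. costs, even if only against the best fixed feasible action. Then it has an $\alpha$-price oracle. The same holds if it has a nice pair with ratio $\alpha$ in the sense of [1].*

*Proof.* Given $w$, $p$ and $\varepsilon$, let $M=\max\{1,\|p\|_\infty\}$ and $c=p/M$. Take a uniform grid of budgets in $(0,K]$ that contains $K$ and has spacing at most $\varepsilon/(4M)$. For each budget $b$, simulate the learner for $T$ rounds with independent Bernoulli outcomes of mean $w$ and constant costs $c$. Return the most profitable action played in any simulation.

For any $O$, some grid point satisfies $c(O)\le b\le c(O)+\varepsilon/(4M)$. The expected average profit in that simulation is at least

$$\alpha f(O,w)-p(O)-\varepsilon/4-(1+M)PT^{-\xi}.$$

A polynomial $T$ makes the last term at most $\varepsilon/4$, and Remark 1 applies.

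For a nice pair, solve and round its relaxation at each feasible grid point. By [1, Definition 1], the result has expected cost at most $b$. Its expected reward is at least $\alpha f(O,w)$ whenever $c(O)\le b$. The same calculation applies. □

**Corollary 1.** *Under semi-bandit feedback, a class has an efficient learner with ratio $\alpha$ for i.i.d. costs if and only if it has an $\alpha$-price oracle. In that case it has an efficient learner with ratio $3\alpha/4$ for arbitrary costs.*

**Theorem 2.** *The following bounds hold even if the learner knows $w$ and all costs in advance.*

*(a) With one arm and arbitrary costs, no learner has ratio above $3/4$, whatever its running time.*

*Unless NP $=$ RP:*

*(b) For every rational $\alpha\in(0,1)$, there is a class with an $\alpha$-price oracle on which no efficient learner has ratio above $3\alpha/4$ for arbitrary costs.*

*(c) For coverage rewards under a cardinality constraint, no efficient learner has ratio above $\gamma^*$ for arbitrary costs.*

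*(d) For coverage rewards, with or without a cardinality constraint, no efficient learner has ratio above $1-1/e$, even for constant costs.*

*Proof.* All parts use one construction. Let $\varphi:[0,\infty)\to[0,1]$ be concave, non-decreasing and 1-Lipschitz. Suppose an action $O$ has reward 1 and has cost $k>0$ under a vector $c^\circ$. Fix a rational $\beta\in(0,1]$ and set $b=\beta k$. Use costs $c^\circ$ in the first $\beta T$ rounds and zero costs afterwards. Then $O$ meets the budget, so $\mathrm{OPT}_T=T$.

Call $S$ *ordinary* if $f(S,w)\le\varphi(c^\circ(S)/k)+\varepsilon$. Let $q$ be the probability that the learner plays some action that is not ordinary. Take $T$ large enough that the additive regret term is at most $\varepsilon T$, and that the expected average cost in the first $\beta T$ rounds is at most $(\beta+\varepsilon)k$. For an efficient learner, a polynomial $T$ suffices.

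By Jensen's inequality, the expected average reward is at most

$$\beta\varphi(\beta)+(1-\beta)\varphi_\infty+2\varepsilon+q.$$

Consequently, a ratio of at least

$$\varphi_\infty-\beta\big(\varphi_\infty-\varphi(\beta)\big)+4\varepsilon\tag{6}$$

forces $q\ge\varepsilon$.

(a) Take one arm with reward and cost 1, $\varphi(s)=\min\{1,s\}$ and $\beta=1/2$. Every action is ordinary, so $q=0$.

(b) Given a Boolean formula, create an arm $0$ and one arm per variable. The non-idle actions are the sets containing arm $0$. Such a set earns 1 if its other arms describe a satisfying assignment, and $\alpha$ otherwise, independently of $w$. Returning the better of $\emptyset$ and $\{0\}$ is an $\alpha$-price oracle.

Let only arm $0$ have a cost, equal to 1. Take $\varphi(s)=\alpha\min\{1,s\}$ and $\beta=1/2$. An action that is not ordinary is a satisfying assignment. By (6), a better learner finds one with constant probability whenever one exists.

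(c) We use Feige's theorem [23], in the form given in [24]. For every $\varepsilon>0$, it is NP-hard to distinguish the following two kinds of set systems:

- Some $k$ sets cover the universe.
- Every collection of $s$ sets covers at most a fraction $1-e^{-s/k}+\varepsilon$ of it.

The cited statement covers $s\le Ck$ for any constant $C$. Choosing $e^{-C}\le\varepsilon$ extends it to all $s$.

Let the arms be the sets, each with outcome 1 and $c^\circ_i=1$. The reward is the fraction covered by the selected arms with outcome 1. Take $K=k$ and $\varphi(s)=1-e^{-\min\{s,1\}}$, and choose $\beta$ close to the maximizer that defines $\gamma^*$. In instances of the second kind, every action is ordinary. In instances of the first kind, (6) shows that a learner with ratio above $\gamma^*$ plays an action that is not ordinary with constant probability. Simulating it gives NP $=$ RP.

(d) Repeat (c) with $\beta=1$. If there is no cardinality constraint, use $\varphi(s)=1-e^{-s}$. □

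### D. Discussions

Let $\alpha_{\rm iid}$ and $\alpha_{\rm adv}$ be the suprema of the efficient semi-bandit ratios of a class under i.i.d. and arbitrary costs. Corollary 1 gives

$$\tfrac34\,\alpha_{\rm iid}\le\alpha_{\rm adv}\le\alpha_{\rm iid}$$

for every reward function and action family in the model. The lower end is attained by a single arm. Assuming NP $\ne$ RP, the upper end is attained by submodular rewards with no hard constraint (Corollary 2).

Theorem 2(a)–(c) uses the budget at an intermediate horizon. Suppose instead that it is checked only at a known final round. Theorem 1 still applies, and ratio 1 is still impossible, as the following example shows.

Let the learner choose at most one of two arms, with rewards $1$ and $1/2$, and let $b=1/3$. Costs are $(1,0)$ during the first third of the horizon. Suppose the learner spends an expected fraction $s$ of its budget there.

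- If later costs are $(0,0)$, its ratio is at most $(5+s)/6$.
- If later costs are $(1,1/2)$, its ratio is at most $(3-s)/3$.

The smaller of these is at most $8/9$. With an exact oracle, the best ratio in this variant therefore lies in $[3/4,8/9]$. We do not determine it.

## VI. Applications

We revisit the three applications of [1]. Two of them use the following identities. For $\delta\in(0,1]$, an integer $J$ and $0\le\beta\le J\delta$, put

$$\kappa_j=(1-\delta)^{J-j},\qquad q_j(\beta)=\min\big\{1,[\beta/\delta-(J-j)]_+\big\}.$$

Write $\beta/\delta=k+s$ with $k$ an integer and $0\le s<1$. Summing a geometric series gives

$$\delta\sum_{j=1}^Jq_j(\beta)=\beta,\qquad \delta\sum_{j=1}^Jq_j(\beta)\kappa_j=1-(1-\delta)^k(1-s\delta)\ge1-e^{-\beta}.\tag{7}$$

### A. Mobile Crowdsensing

For linear rewards on a matroid, the greedy algorithm is a 1-price oracle. When sensing tasks overlap, the reward is submodular.

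**Corollary 2.** *Suppose $f(\cdot,w)$ is monotone submodular and efficiently computable on $2^{[L]}$ for every $w$. For arbitrary costs, Algorithm 1 efficiently attains ratio $\gamma^*$ if $\mathcal F$ is a matroid, and ratio $1-1/e$ if $\mathcal F=2^{[L]}$. Both ratios are optimal unless NP $=$ RP.*

*Proof.* We construct oracles with the curves $1-e^{-\min\{\beta,1\}}$ and $1-e^{-\beta}$. Eq. (1) maps these curves to $\gamma^*$ and $1-1/e$, so Theorems 1 and 2 then give the result.

Suppress $w$ and discard infeasible singletons, so that all marginal values are at most 1. Let $H=1$ for a matroid and $H=\lceil\ln(4/\varepsilon)\rceil$ otherwise. Take $J$ steps of size $\delta=H/J$, starting from $x^0=0$. Let $R_j$ be a random set with independent marginals $x^j$, and let $F_j=\mathbb Ef(R_j)$.

At step $j$, estimate each $d_i=\mathbb E[f(R_{j-1}\cup\{i\})-f(R_{j-1})]$ within $\delta$ by sampling. Choose $I_j\in\mathcal F$ to maximize the estimated value of $\kappa_jd(I)-p(I)$, and set

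$$x^j=x^{j-1}+\delta\,\mathbb I_{I_j}(1-x^{j-1}).$$

Then $R_j$ is distributed as $R_{j-1}$ with each element of $I_j$ added independently with probability $\delta$. Considering the cases in which exactly one element is added gives

$$F_j-F_{j-1}\ge\delta\,d(I_j)-\delta^2L^2.$$

Submodularity and monotonicity give $d(O)\ge f(O)-F_{j-1}$. Compare $I_j$ with both $O$ and $\emptyset$. Since $\kappa_j-\kappa_{j-1}=\delta\kappa_j$,

$$(\kappa_jF_j-p\cdot x^j)-(\kappa_{j-1}F_{j-1}-p\cdot x^{j-1})\ge\delta\big[\kappa_jf(O)-p(O)\big]_+-3\delta^2L^2.$$

Summing and using (7), for every $\beta\le H$,

$$F_J-p\cdot x^J\ge(1-e^{-\beta})f(O)-\beta p(O)-3H\delta L^2.$$

For $\beta>H$, use the inequality at $H$. In the unconstrained case this loses at most $e^{-H}\le\varepsilon/4$.

Without a hard constraint, output $R_J$. For a matroid, $x^J\le\delta\sum_j\mathbb I_{I_j}$ lies in the matroid polytope. Swap rounding [25] returns an independent set with marginals $x^J$ and expected reward at least $F_J$. A polynomial $J$, polynomially many samples and Remark 1 complete the oracle. □

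### B. Network Routing

Let the non-idle actions be the simple paths between two vertices of a graph, and let $f(S,w)=\prod_{i\in S}w_i$. Discard edges of price above 1, and round the other prices up to multiples of $\varepsilon/K$. Dynamic programming finds the most reliable walk of at most $K$ edges for each rounded total price. Removing cycles can only increase profit, and rounding loses at most $\varepsilon$. This is a 1-price oracle.

**Corollary 3.** *For routing on any graph with independent link failures, Algorithm 1 has ratio 1 for i.i.d. costs and ratio $3/4$ for arbitrary costs. The latter is optimal.*

### C. Multi-LLM Selection

Let $\mathcal F=\{S:|S|\le K\}$. With independent successes, $f(S,w)=1-\prod_{i\in S}(1-w_i)$. Round prices as above. A knapsack dynamic program minimizes $\prod_{i\in S}(1-w_i)$ for each cardinality and rounded price, which gives a 1-price oracle. The optimal ratios are again $1$ and $3/4$. In particular, the factor $1-1/e$ in [1] is not needed for this product form.

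Real models fail on the same questions, and the questions change over time. We therefore let the adversary also choose a monotone submodular $f_t:2^{[L]}\to[0,1]$ with $f_t(\emptyset)=0$ in each round. The learner plays a list and observes the costs of its arms and the value of $f_t$ on each prefix.

When $f_t(S)$ indicates that some model in $S$ succeeds, the position of the first success determines all prefix values. Cascading feedback thus suffices, with no factor $1/p^*$.

Write $f_t(\pi)=\mathbb E_{O\sim\pi}f_t(O)$. Define $\mathrm{OPT}_T$ as before, with objective $\mathbb E\sum_{t\le T}f_t(\pi)$, and let $\rho=b/K$.

**Theorem 3.** *In this model, one polynomial-time learner never overspends and earns expected reward at least $\gamma\,\mathrm{OPT}_T-O\big(K(1+1/b)\sqrt{LT\ln(2LT)}\big)$, where*

*(i) $\gamma=1-1/e$ for i.i.d. costs and arbitrary rewards;*

*(ii) $\gamma=\gamma^*$ for i.i.d. rewards and arbitrary costs;*

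*(iii) $\gamma=1-e^{-\rho}$ when both are arbitrary.*

*Unless NP $=$ RP, no efficient learner improves any of these ratios, even for cascades. In (iii) this holds for every fixed rational $\rho\in(0,1]$.*

*Proof.* Pace the budget by (3). In an active round, let $\bar\lambda_t$ be the smallest element of $\{1/n,\ldots,1\}$ that is at least $\lambda_t$. Use (7) with $J=K$ and $\delta=1/K$.

Each list position $j$ runs Exp4 over the $L$ arms and a blank. It has one expert for each pair $(i,\tau)$ with $i\in[L]$ and $\tau\in\{0,1/n,\ldots,1\}$. This expert recommends $i$ if $\bar\lambda_t\le\tau$, and the blank otherwise. Let $S_{t,j}$ be the set chosen by the first $j$ positions. The blank has payoff 0, and arm $i$ has payoff

$$\kappa_j\big(f_t(S_{t,j-1}\cup\{i\})-f_t(S_{t,j-1})\big)-\lambda_tc_{t,i}/b.$$

The payoff of the chosen arm is observed.

Consider Exp4 with $A$ actions, $M$ experts and adaptively chosen payoffs in an interval of length $W$. Over at most $n$ rounds, its expected regret against each fixed expert is $O(W\sqrt{An\ln M})$ [26]. Here this is $r=O\big((1+1/b)\sqrt{Ln\ln(2Ln)}\big)$.

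Let $\pi$ attain $\mathrm{OPT}_T$. Let $\beta_t\in(0,1]$ be any fixed non-increasing function of $\bar\lambda_t$. For position $j$, consider the following mixture of experts:

- Draw $O\sim\pi$, pad it to $K$ entries with blanks, and choose a uniform entry.
- Independently draw $\tau$ so that $\Pr(\tau\ge\bar\lambda_t)=q_j(\beta_t)$ at every grid value. This is possible because $q_j(\beta_t)$ is non-increasing in $\bar\lambda_t$.

Put $d_t=c_t\cdot x_\pi/b$. By submodularity, the mixture's payoff is at least

$$\delta q_j(\beta_t)\big(\kappa_jf_t(\pi)-\lambda_td_t\big)-\delta\kappa_jf_t(S_{t,j-1}).$$

Add $\delta\kappa_jf_t(S_{t,j-1})$ to the learner's payoff at position $j$, and sum over $j$. The reward terms telescope to $f_t(S_t)$, and the cost terms subtract at least $\lambda_ta_t$. By (7),

$$\mathbb E\sum_{\rm act}\big(f_t(S_t)-\lambda_t(a_t-1)\big)\ge\mathbb E\sum_{\rm act}\big((1-e^{-\beta_t})f_t(\pi)+\lambda_t(1-\beta_td_t)\big)-Kr.\tag{8}$$

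For (i), take $\beta_t=1$. For (iii), take $\beta_t=\rho$ and use $d_t\le1/\rho$. In both cases $\lambda_t(1-\beta_td_t)$ has non-negative expectation given the past. Use the targets $g_t=(1-e^{-\beta_t})f_t(\pi)$.

For (ii), let $V=\mathbb Ef_t(\pi)$, which we may assume is positive. Let $\theta=1-1/e-\gamma^*$, and take $\beta_t=\min\{1,\theta V/\bar\lambda_t\}$. The definition of $\gamma^*$ gives

$$(1-e^{-\beta_t})V+\bar\lambda_t\ge(1-1/e)V,\qquad \beta_t\lambda_t\le\theta V.$$

So, given the past, the summand on the right of (8) has expectation at least that of $g_t=V(1-1/e-\theta d_t)-1/n$.

In each case, apply Lemma 1 with these targets and sum over the epochs. In (ii), use $\mathbb E\sum_{t\le T}d_t\le T$. This proves the three guarantees.

For optimality, take the set systems of Theorem 2(c). In each round, draw a uniform element of the universe, and let a model succeed if its set contains that element. The expected reward is the coverage function. Theorem 2(d) and (c) then give the claims for (i) and (ii).

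For (iii), use the same construction with $\beta=\rho$, and set both rewards and costs to zero after round $\rho T$. Now $\mathrm{OPT}_T=\rho T$. The Jensen bound limits the learner's expected reward to $\rho T(1-e^{-\rho}+2\varepsilon+q)$. A better ratio again forces $q$ to be bounded away from zero, which gives NP $=$ RP. □

## VII. Conclusion and Future Directions

With one anytime budget, an idle action and stochastic outcomes, every efficiently learnable semi-bandit class retains at least three quarters of its ratio under adversarial costs. This fraction is optimal. For monotone submodular rewards the loss is smaller, and it disappears when the budget is the only constraint.

Three questions remain open here. The first is the exact constant when the budget is checked only at a known final round. The second is the case of several budgets. The third is whether Theorem 3 extends to general matroids at the same regret rate.
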